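\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\allowdisplaybreaks[1]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Zv}{Z_\mathrm{v}}
\newcommand{\Zf}[1]{Z_{\mathrm{f},#1}}
\newcommand{\Kin}{K_\mathrm{in}}
\newcommand{\Kout}{K_\mathrm{out}}

\title{Large Deviations and Replica Symmetry Breaking\\
for LDPC Coset Codes on Markov Erasure Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regular low-density parity-check (LDPC) coset ensembles are studied on binary-input
Markov channels of erasure type whose state chain is finite, irreducible and aperiodic.
For every real replica number $n$, we determine the growth rate of the $n$th moment of
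the number of codewords compatible with the output. It is replica symmetric for $n>0$.
For $n<0$ it is the minimum of a Parisi-type functional of a probability measure on
$[0,1]$. We also prove a full large deviation principle for the a posteriori entropy.
The rate function, which can be nonconvex, is given by a variational formula for
block-memoryless channels and by a limit of such formulas for Markov channels.
For the $(2,4)$ ensemble on the dicode erasure channel with erasure probability in
$(1/\sqrt3,3/5]$ and sufficiently negative $n$, no solution with finitely many steps of
replica symmetry breaking attains the minimum.
\end{abstract}

\section{Introduction}
A replica calculation evaluates the moments of a partition function at integers $n$ and
continues the answer to real $n$. Mori and Tanaka~\cite{MT}, building on~\cite{Mori},
carried this out for LDPC codes on general Markov channels under the replica symmetry
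(RS) assumption, with the dicode erasure channel (DEC) of~\cite{PS} as their example.
They need only the limit $n\to0$. The other real moments describe rare events, such as
correct decoding above the threshold. Exponents of rare events were predicted for the
binary erasure channel (BEC) by Mora and Rivoire~\cite{MR}, and for diluted spin
glasses by Parisi and Rizzo~\cite{PR}. Talagrand~\cite{Tal07} treated real moments
rigorously for the Sherrington--Kirkpatrick model. For sparse models, the closest
theorems concern typical values: the conditional entropy on the BEC~\cite{MMU}, the
rank of a sparse random matrix~\cite{rank}, and the M\'ezard--Parisi
formula~\cite{OpenAI}.

In this paper, we solve the problem for regular coset ensembles on Markov channels of
erasure type, meaning that each likelihood is constant on an affine subspace and zero
elsewhere. The state chain is assumed to be finite, irreducible and aperiodic, and the
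receiver is told the first and last states. The a posteriori entropy is then the
nullity $K$ of a random binary matrix. All probabilities are taken over both the code
and the channel. Theorem~\ref{thm:main} gives the growth rate of $\E[2^{nK}]$ for every
real $n$, and a large deviation principle (LDP) for $K$ covering both tails. The upper
tail does not follow from the moments, since the rate function can be nonconvex.
Theorem~\ref{thm:dec} shows that infinitely many steps of replica symmetry breaking
(RSB) are needed for the $(2,4)$ coset ensemble on the DEC($\epsilon$) when
$1/\sqrt3<\epsilon\le3/5$ and $n$ is sufficiently negative. This does not affect the
limit $n\to0$ taken in~\cite{MT}.

The proofs use interpolation~\cite{Guerra,FLT,Mon05}, the Aizenman--Sims--Starr
scheme~\cite{ASS}, and pinning~\cite{Mon08,rank}. Two further steps are needed. The
first is to average the nullity over a nested family of pins \emph{before}
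exponentiating it, which makes pinning effective for negative $n$. The second reduces
an arbitrary deviation of $K$ to two lower tails, through an approximate binary version
of the theorems of Rado~\cite{Rado} and Dulmage and Mendelsohn~\cite{DM}.

\section{Block-memoryless channel}
\subsection{LDPC codes and the number of compatible codewords}
Fix $2\le l<r$, and let $N$ be a multiple of $r$. Logarithms are to base 2, and $h$ is
the binary entropy function. Each of $N$ variables has $l$ \emph{legs}, and each of
$Nl/r$ parity checks has $r$ \emph{sockets}. A uniform matching of legs to sockets
defines a code $\mathcal C\subseteq\F^N$. As is usual for channels with
memory~\cite{KMM,PS}, the input is a uniform codeword plus an independent uniform
vector known to the receiver. The input is therefore uniform and independent of
$\mathcal C$.

On a channel of erasure type, the likelihood is constant on a translate of a subspace
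$L\subseteq\F^N$ determined by the output, and is zero elsewhere. The a posteriori
distribution is uniform on $2^K$ codewords, where
\[
K:=\dim(\mathcal C\cap L).
\]
In this section, $L$ is the direct sum of $N/B$ independent subspaces of $\F^B$ with a
common law $P_B$. The BEC is an example with $B=1$.

We also need ensembles with checks of degrees $2,\dots,r$ and with \emph{idle} sockets,
which impose no constraint. A \emph{node} of degree $j\ge2$ is a check, and a node of
degree 1 is an idle socket. If the lists of subspaces and nodes of two ensembles differ
in $k$ items of bounded size, their matchings can be coupled to differ in $O(k)$ edges.
Their values of $K$ then differ by $O(k)$. We call this the \emph{Lipschitz property}.
It allows us to assume that $N$ is a multiple of any fixed integer.

For a set $S$ of variables, let $L_S$ consist of the vectors of $L$ vanishing outside
$S$, regarded as vectors on $S$. Let $L/S$ be the projection of $L$ onto the complement
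of $S$. Fix $n\in\mathbb R$. For a finite measure $\nu$ on $[0,1]$, define
\[
\Zv(L,\nu):=\int 2^{\,n\int_0^1\dim L_{S(\tau)}\dd\tau}\prod_i\prod_{k=1}^l
\nu(\dd\tau_{ik}),\qquad S(\tau):=\{i:\min_k\tau_{ik}>\tau\}.
\]
We write $\Zv(L;\nu^{(1)},\dots,\nu^{(d)})$ when each of the $d$ legs has its own
measure. For a probability measure $\mu$ on $[0,1]$ with $F(\tau):=\mu([0,\tau])$,
define for $j\ge2$
\[
\Zf j(\mu):=\int_{[0,1]}2^{-n\tau}\dd(F^j)(\tau),\qquad
\nu_j(\dd\tau):=\frac{2^{-n\tau}\dd(F^{j-1})(\tau)}{\Zf j(\mu)},
\]
and put $\Zf1:=1$ and $\nu_1:=\delta_1$.

A point $\tau$ stands for a message which is erased at levels below $\tau$ and known
above it. We call $\mu$ \emph{RS} if it is supported on $\{0,1\}$, and
\emph{$k$-step RSB} if its support has exactly $k$ points in $(0,1)$. A measure on
$\{0,\tau\}$ gives an RS value at replica number $n\tau$. It is the analogue of the
frozen solution of~\cite{Mon01,MT}.

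\subsection{Analysis of the moments}
A \emph{system} consists of independent random subspaces whose legs are matched
uniformly to sockets of three kinds. A socket belongs to a check, or carries a
\emph{level} in $[0,1]$, or is \emph{spare}. Idle sockets have level 1. For $\tau\ge0$,
let $\mathcal K_\tau$ be the space of vectors in the direct sum which satisfy all
checks and vanish at all sockets of level at most $\tau$. Put
\[
\Psi:=\E\Bigl[2^{\,n\int_0^1\dim\mathcal K_\tau\dd\tau}\Bigr],
\]
where the levels are integrated independently against prescribed finite measures.
Let $\langle\cdot\rangle$ be the expectation tilted by this weight and normalized.

Each socket $e$ defines a linear functional on $\mathcal K_\tau$. Let $\tau_e$ be the
length of the interval of $\tau\in[0,1]$ on which it is nonzero. Let $\hat\mu$ be the
empirical law of $\tau_e$ over the spare sockets, and let $\hat\nu_j$ be $\nu_j$
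evaluated at $\hat\mu$. We use three operations, each with a \emph{multiplier}.
\begin{itemize}
\item[(a)] Join $j$ spare sockets into a check. The multiplier is $\Zf j(\hat\mu)$.
\item[(b)] Give a spare socket a level with measure $\nu$ of mass at most $2^{|n|}$.
The multiplier is $\iint2^{-n(\sigma-\tau)^+}\hat\mu(\dd\sigma)\nu(\dd\tau)$.
\item[(c)] Add a random subspace $L$ with $d$ legs. Attach leg $i$ to a new node of
degree $j_i$ whose other $j_i-1$ sockets are taken from the spare ones. The multiplier
is $\E[\Zv(L;\hat\nu_{j_1},\dots,\hat\nu_{j_d})]\prod_i\Zf{j_i}(\hat\mu)$, with the
expectation over $L$ only.
\end{itemize}

\begin{lemma}\label{lem:cav}
Suppose that a system has at least $\theta$ spare sockets, and $\theta$ sockets, called
pins, with levels $1/\theta,2/\theta,\dots,1$. Perform a bounded number of operations
of bounded size. Let $A(\hat\mu)$ be the product of their multipliers, and let primes
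refer to the new system. For a function $g$ which is Lipschitz in the Wasserstein
distance $W_1$,
\begin{equation}\label{eq:cav}
\frac{\Psi'}{\Psi}\langle g(\hat\mu')\rangle'
=\langle g(\hat\mu)A(\hat\mu)\rangle+O(\theta^{-1/2}),
\end{equation}
uniformly in the system.
\end{lemma}
\begin{proof}
Fix spare sockets $e\ne e'$. Under the tilted law, let $a(\tau)$ be the probability
that $e$ is zero on $\mathcal K_\tau$. Let $\rho(\tau)$ be the probability that $e$ and
$e'$ are equal and nonzero on $\mathcal K_\tau$.

For $\tau<1$, exchange the leg at $e'$ with the leg at the pin whose level lies in
$(\tau,\tau+1/\theta]$. This preserves the untilted law and $\mathcal K_\tau$, and
changes the weight by a factor of at most $2^{|n|}$. If $e$ equals that pin on
$\mathcal K_\tau$, then $e$ is zero on $\mathcal K_{\tau+1/\theta}$. Hence
$a(\tau+1/\theta)-a(\tau)\ge2^{-|n|}\rho(\tau)$, and
\[
\bar\rho:=\int_0^1\rho(\tau)\dd\tau\le2^{|n|}/\theta .
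\]

Let $\gamma(\tau)$ be the largest fraction of spare sockets defining one and the same
nonzero functional. Then $\langle\gamma(\tau)^2\rangle\le\rho(\tau)+1/\theta$. Given
all other data, the order of the legs at the spare sockets is uniform, also under the
tilted law. Fix $k$ spare sockets, and call $\tau$ bad if the nonzero ones among their
functionals are linearly dependent. In that case one of them equals a nonzero sum of
earlier ones, which has conditional probability $O(2^k\gamma(\tau))$. Thus the expected
length of the set of bad levels is
\begin{equation}\label{eq:bad}
O\bigl((\bar\rho+1/\theta)^{1/2}\bigr).
\end{equation}

Apply this to the sockets used by the operations, together with one further spare
socket. At a level $\tau$ which is not bad, the projection of $\mathcal K_\tau$ onto
them is the full space on the coordinates with $\tau_e>\tau$. The further socket
therefore stays zero or nonzero as before, so that $W_1(\hat\mu,\hat\mu')$ has mean
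bounded by~\eqref{eq:bad}. Up to the same error,
$\int\dim\mathcal K_\tau\dd\tau$ changes by the sum of the following terms:
$-\max_e\tau_e$ for~(a), $-(\tau_e-\tau)^+$ for~(b) with level $\tau$, and
$\int\dim L_{S(\tau)}\dd\tau-\sum_i\sigma_i$ for~(c). In the last expression,
$\sigma_i$ is the maximum of $\tau_e$ over the other sockets of the check at leg $i$,
and $S(\tau)$ is formed from the levels $\sigma_i$. An idle leg has level 1 and is
omitted from the sum.

Given $\hat\mu$, the $\tau_e$ involved are independent with law $\hat\mu$, up to total
variation $O(1/\theta)$. All weight ratios are bounded, and~\eqref{eq:cav} follows.
\end{proof}

A \emph{cell} consists of a random subspace $L$ with $d$ legs, and of $c_j$ nodes of
degree $j$, where $\sum_jjc_j=d$. Put
\[
\mathcal F(\mu):=\log\E\Bigl[\Zv\Bigl(L,\sum_j\frac{jc_j}{d}\nu_j\Bigr)\Bigr]
+\sum_jc_j\log\Zf j(\mu).
\]
This function is weakly continuous.

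\begin{theorem}\label{thm:cell}
Take $M$ independent cells, and match all their legs uniformly to all their sockets.
For $n<0$,
\[
\lim_{M\to\infty}\frac1M\log\E[2^{nK}]=\min_\mu\mathcal F(\mu).
\]
If $n>0$ and all nodes have degree $r$, the limit is the maximum of $\mathcal F$ over
the RS measures.
\end{theorem}
\begin{proof}
Turn the sockets of $2\theta$ cells into $\theta$ pins and spare sockets. The resulting
system satisfies $\log\Psi_M=\log\E[2^{nK}]+O(\theta)$. We let $M\to\infty$ first and
$\theta\to\infty$ afterwards.

\emph{Interpolation.}
Fix $\mu$. Replace the checks one at a time, giving the sockets of a check of degree
$j$ levels with measure $\nu_j$ and multiplying the weight by $\Zf j(\mu)$. The systems
before and after a step both arise from the system in which these $j$ sockets are
spare. Their multipliers are $\Zf j(\hat\mu)$ and $T^j\Zf j(\mu)^{1-j}$. Here, with
$\hat F$ the distribution function of $\hat\mu$,
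\[
T=2^{-n}-\int_0^1\hat FF^{j-1}\dd(2^{-n\tau}),\qquad
\Zf j(\mu)=2^{-n}-\int_0^1F^j\dd(2^{-n\tau}).
\]
For $n<0$, the measure $\dd(2^{-n\tau})$ is positive, and H\"older's inequality gives
\[
\int_0^1\hat FF^{j-1}\dd(2^{-n\tau})+\Zf j(\hat\mu)^{1/j}\Zf j(\mu)^{1-1/j}\le2^{-n}.
\]
Thus $\Zf j(\hat\mu)\le T^j\Zf j(\mu)^{1-j}$. For $n>0$, the measure is negative, and
H\"older's inequality applied to $T$ gives the reverse bound. By Lemma~\ref{lem:cav},
each step changes $\log\Psi$ in the corresponding direction, up to $O(\theta^{-1/2})$.

At the end, after $O(\theta)$ further changes, exactly $Mjc_j$ uniformly placed legs
have measure $\nu_j$. If each leg instead chooses $j$ independently with probability
$jc_j/d$, these exact numbers occur with probability at least $(Md+1)^{-r}$. Hence the
upper limit is at most $\mathcal F(\mu)$ for $n<0$. For $n>0$ there is only one degree,
and the lower limit is at least $\mathcal F(\mu)$.

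\emph{Adding a cell.}
In the system with $M+1$ cells, consider the sockets occupied by the $d$ legs of the
last cell. Their tilted law has a bounded density with respect to the uniform law,
because an exchange of two legs changes the weight by a bounded factor. Up to a
relative error $o(1)$, we may therefore assume that they belong to distinct nodes. The
degrees $j_1,\dots,j_d$ of these nodes have untilted law
$\prod_i(j_ic_{j_i}/d)+o(1)$.

Condition on these degrees. Form a core from the system with $M$ cells by making the
sockets of $d$ nodes of degrees $j_1,\dots,j_d$ spare. The system with $M$ cells arises
from the core by restoring these nodes. The conditioned system with $M+1$ cells arises
by operation~(c) and by adding the nodes of one cell. The second multiplier is the
first multiplier times
\[
g(\hat\mu):=\E[\Zv(L;\hat\nu_{j_1},\dots,\hat\nu_{j_d})]\prod_j\Zf j(\hat\mu)^{c_j}.
\]
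Apply~\eqref{eq:cav} to the first construction with this $g$, and to the second with
$g=1$. Averaging over the degrees gives
\begin{equation}\label{eq:ass}
\Psi_{M+1}/\Psi_M=\langle2^{\mathcal F(\hat\mu)}\rangle+O(\theta^{-1/2})+o(1).
\end{equation}
Summing logarithms shows that the lower limit is at least $\min\mathcal F$. This
settles the case $n<0$.

\emph{Positive $n$.}
Replace the nested pins by $k$ pins of level 0, so that $\hat\mu$ is RS. Let $\rho_k$
be the resulting value of $\bar\rho$. Adding one more such pin multiplies $\Psi$ by
$b_k:=\langle\xi\rangle\in[2^{-n},1]$, where
$\xi:=2^{-n}+(1-2^{-n})\hat\mu(\{0\})$. Adding two gives
\[
b_kb_{k+1}=\langle\xi^2\rangle+(2^{-n}-4^{-n})\rho_k+O(1/\theta).
\]
Since $\langle\xi^2\rangle\ge b_k^2$, we have
$(2^{-n}-4^{-n})\rho_k\le b_{k+1}-b_k+O(1/\theta)$. The average of $\rho_k$ over
$0\le k<\theta$ is thus $O(1/\theta)$, and this holds for each core as well.
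By~\eqref{eq:bad}, the error bound in~\eqref{eq:ass} remains valid on average over $k$.
Hence the upper limit is at most the RS maximum.
\end{proof}

\subsection{Analysis of large deviations}
Call an event \emph{negligible} if its probability is $O(2^{-CN})$ for every $C$. For a
set $S$ of variables, let $\partial S$ be the set of adjacent checks, and put
\[
f(S):=\dim L_S-|\partial S|.
\]
Clearly $K\ge f(S)$. Rado's theorem gives $K=\max_Sf(S)$ when the checks have generic
coefficients. The next lemma is a substitute over $\F$.

\begin{lemma}\label{lem:rado}
Let $L$ be any subspace on at most $N$ variables, whose legs are matched uniformly to
checks and idle sockets. For $\delta>0$, the event $K>\max_Sf(S)+\delta N$ is
negligible, uniformly in $L$ and in the nodes.
\end{lemma}
\begin{proof}
Fix an integer $m$, and regard an $m$-tuple of vectors as a word over $\F^m$. Call it
\emph{$S$-uniform} if it vanishes outside $S$ and its type on $S$ has entropy $H$
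satisfying $|S|H\ge m|S|-N$.

Condition on the set of sockets matched to $S$, which determines $f(S)$. The symbols of
a given $S$-uniform word are placed on these sockets in one of at least
$2^{l(m|S|-N)-o(N)}$ equally likely ways. At most $2^{m(l|S|-|\partial S|)}$ of them
satisfy the checks. The expected number of $S$-uniform tuples in $(\mathcal C\cap L)^m$
is therefore at most $2^{mf(S)+lN+o(N)}$. By Markov's inequality, this number is at
most $2^{m(f(S)+\delta N/2)}$ for all $S$, except with probability
$2^{(l+1-m\delta/2)N+o(N)}$.

On the other hand, start from $\mathcal C\cap L$. As long as more than $\sqrt N$
coordinates define the same nonzero functional, pass to the subspace on which it
vanishes. This stops within $\sqrt N$ steps. Let $S$ be the support of the final
subspace. In a uniform $m$-tuple from it, each symbol on $S$ is uniform, and is
pairwise independent of all but $\sqrt N$ others. By Chebyshev's inequality, at least
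half of the tuples are $S$-uniform when $N$ is large. So outside the exceptional event,
$m(K-\sqrt N)-1\le m(f(S)+\delta N/2)$. As $m$ is arbitrary, the lemma follows.
\end{proof}

We return to the regular ensemble. A set $S$ splits the problem into two parts. Let
$\Kin(S)$ be the dimension of the kernel of the checks in $\partial S$ on $L_S$. Let
$\Kout(S)$ be the dimension of the kernel of the other checks on $L/S$. Put
$D(S):=\Kin(S)+\Kout(S)-f(S)$. Projecting $\mathcal C\cap L$ onto the complement of $S$
gives
\begin{equation}\label{eq:sand}
f(S)\le\Kin(S)\le K\le\Kin(S)+\Kout(S)=f(S)+D(S).
\end{equation}
Given $L$ and the set of sockets matched to $S$, the inner and outer matchings are
independent and uniform. In the outer problem, the remaining sockets of $\partial S$
are idle.

Extending the terminology of~\cite{Di}, call $S$ a \emph{stopping set} if $L_S$ has
support $S$ and no check has exactly one socket matched to $S$.

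\begin{lemma}\label{lem:count}
Let $0<\delta\le1/8$. Outside a negligible event, the number of stopping sets with
$D(S)\le\delta N$ lies between $1$ and $2^{3h(4\delta)N}$.
\end{lemma}
\begin{proof}
By a union bound, we may assume that Lemma~\ref{lem:rado} holds with $\delta/2$ for the
inner and outer problems of all $2^N$ sets. Let $S$ be a minimal maximizer of $f$.
Deleting a variable outside the support of $L_S$ does not decrease $f$. Neither does
deleting a variable which provides the only edge between $S$ and some check. So $S$ is
a stopping set. The analogue of $f$ in the inner problem has maximum $f(S)$. In the
outer problem it is $S'\mapsto f(S\cup S')-f(S)$, which has maximum 0. Hence
$D(S)\le\delta N$.

For the upper bound, choose $k$ with $(1-\delta)^k\le\delta$. Consider the bipartite
multigraph of blocks and checks. Call a variable good if the ball of radius $2k+2$
around its block is a tree. If more than $\delta N$ variables are not good, there are
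$\lfloor cN\rfloor$ disjoint cycles of bounded length, for some $c>0$. The expected
number of such families is $2^{O(N)}/\lfloor cN\rfloor!$, so this event is negligible.
Exclude it.

Let $S$ be a stopping set with $D(S)\le\delta N$. For a good $i\in S$ and any $k$
checks, there is a vector $\bm x\in L_S$ with $x_i=1$ which satisfies these checks.
Indeed, start from a vector of $L_S$ within the block of $i$ with $x_i=1$. Each
violated check among the $k$ has another neighbor in $S$, in a block farther from $i$.
Repair the check by a vector of $L_S$ within that block. Since the ball is a tree, no
check is repaired twice.

By~\eqref{eq:sand}, we can delete at most $\delta N$ checks so that the rest of
$\partial S$ is linearly independent on $L_S$. If the functional $x_i$ is a sum of the
remaining checks, this representation is unique. For good $i\in S$ it has more than $k$
terms. Now delete each remaining check independently with probability $\delta$. The
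representation survives with probability at most $\delta$. Hence there is a set $A$ of
at most $3\delta N$ checks with the following property. If $\mathcal K^A$ is the kernel
on $L$ of the checks outside $A$, then the support of $(\mathcal K^A)_S$ contains all
but $3\delta N$ elements of $S$.

The codimension of $(\mathcal K^A)_S$ in $\mathcal K^A$ is at most
$K+|A|-\Kin(S)\le4\delta N$. This subspace is therefore cut out by the vanishing of at
most $4\delta N$ coordinates. The set $A$, these coordinates and the missing elements
together determine $S$. Each of the three sets has at most $2^{h(4\delta)N}$ possible
values.
\end{proof}

A \emph{type} is a pair $(\alpha,Q)$ of probability distributions. The first is on
pairs $(L,S)$ such that $P_B(L)>0$, $S\subseteq\{1,\dots,B\}$, and $L_S$ has support
$S$. The second is on $\{0,2,3,\dots,r\}$. They are required to satisfy
\[
\omega:=\frac1B\sum\alpha(L,S)|S|=\frac1r\sum_jjQ_j.
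\]
Define
\begin{align*}
\lambda(\alpha,Q)&:=\frac1B\sum\alpha(L,S)\dim L_S-\frac lr(1-Q_0),\\
\Sigma&:=\frac1B\sum\alpha(L,S)\log\frac{P_B(L)}{\alpha(L,S)}
+\frac lr\sum_jQ_j\log\frac{\binom rj}{Q_j}-lh(\omega),\\
\mathcal F_\mathrm{in}(n)&:=\min_\mu\Bigl\{\frac1B\sum\alpha(L,S)
\log\Zv(L_S,\nu_\mathrm{in})+\frac lr\sum_{j\ge2}Q_j\log\Zf j(\mu)\Bigr\},\\
\mathcal F_\mathrm{out}(n)&:=\min_\mu\Bigl\{\frac1B\sum\alpha(L,S)
\log\Zv(L/S,\nu_\mathrm{out})+\frac lrQ_0\log\Zf r(\mu)\Bigr\},
\end{align*}
where
\[
\nu_\mathrm{in}:=\sum_{j\ge2}\frac{jQ_j}{r\omega}\nu_j,\qquad
\nu_\mathrm{out}:=\frac{Q_0\nu_r+(1-\omega-Q_0)\nu_1}{1-\omega}.
\]
We put $\mathcal F_\mathrm{in}:=0$ if $\omega=0$, and $\mathcal F_\mathrm{out}:=0$ if
$\omega=1$. All these quantities are continuous in the type.

\begin{theorem}\label{thm:block}
On a block-memoryless channel of erasure type, $K/N$ satisfies the LDP with speed $N$
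and rate function
\begin{equation}\label{eq:IB}
I_B(\lambda)=\min_{\lambda(\alpha,Q)=\lambda}\ \sup_{n<0}\
\{n\lambda-\Sigma-\mathcal F_\mathrm{in}(n)-\mathcal F_\mathrm{out}(n)\},
\end{equation}
where an empty minimum is $+\infty$.
\end{theorem}
\begin{proof}
Fix $\lambda$, and put $p_\delta:=\Pr(|K-\lambda N|\le\delta N)$. For $n<0$, let
\[
Y_n:=\E\sum_{S\text{ stopping}}2^{\,n(D(S)+|f(S)-\lambda N|)}.
\]
By~\eqref{eq:sand} and Lemma~\ref{lem:count}, up to negligible terms,
\begin{equation}\label{eq:Y}
2^{3n\delta N}p_\delta\le Y_n\le2^{3h(4\delta)N}p_\delta+2^{(1+n\delta)N}.
\end{equation}

Assign to a stopping set the empirical law $\alpha$ of its blocks, and the fractions
$Q_j$ of checks with $j$ sockets matched to it. Then $f(S)=N\lambda(\alpha,Q)$. By
Stirling's formula, the expected number of stopping sets of a realizable type is
$2^{N\Sigma+o(N)}$.

Given $L$, $S$ and the sockets matched to $S$, the conditional means of $2^{n\Kin}$ and
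$2^{n\Kout}$ have growth rates $\mathcal F_\mathrm{in}(n)$ and
$\mathcal F_\mathrm{out}(n)$. For a rational type, this is Theorem~\ref{thm:cell} with
a deterministic cell. The Lipschitz property extends it uniformly to all types.
Rational types are dense. Each is realizable for large $N$ up to $O(1)$ blocks and
checks, which can be taken disjoint from $S$ and $\partial S$. Therefore
\[
\lim_{N\to\infty}\frac1N\log Y_n=\max_{\alpha,Q}
\bigl\{\Sigma+\mathcal F_\mathrm{in}(n)+\mathcal F_\mathrm{out}(n)
-n\lambda(\alpha,Q)+n|\lambda(\alpha,Q)-\lambda|\bigr\}.
\]

The sum of the three middle terms is the growth rate of the conditional mean of
$2^{nD(S)}$. It is nonpositive and does not increase as $n\to-\infty$. By compactness,
the maximum tends to $-I_B(\lambda)$. In the first inequality of~\eqref{eq:Y}, take the
limits in the order $N$, $\delta$, $n$. In the second, take them in the order $N$, $n$,
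$\delta$. Both the upper and the lower limit of $N^{-1}\log p_\delta$ then tend to
$-I_B(\lambda)$ as $\delta\to0$. Since $K/N\in[0,1]$, this is the
LDP~\cite[Theorem 4.1.11]{DZ}.
\end{proof}

The rate function can be nonconvex. Consider the BEC($\epsilon$) with $l\ge3$. The
first term of $\Sigma$ is at most $h(\omega)+\omega\log\epsilon$. Since $Q_1=0$, the
second is at most $(l/2)\omega\log(1/\omega)+O(\omega)$. For small $\epsilon>0$, this
gives $-\Sigma\ge\frac12\omega\log(4/\omega)$. As $\omega\ge\lambda$, we get
$I_1(\lambda)\ge\frac12\lambda\log(4/\lambda)$. So $I_1$ vanishes only at 0 and has
infinite slope there. It is nevertheless finite at some $\lambda\ge1-l/r$, because all
bits are erased with probability $\epsilon^N$.

\section{Markov channel}
As in~\cite{MT}, a Markov channel has an output law $W(y\mid x,s)$, a state transition
law $V(s'\mid y,x,s)$ and an initial law $V_0$. The output alphabet and the state space
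$\mathcal S$ are finite. We make two assumptions.
\begin{itemize}
\item[(A1)] \emph{Erasure type.} For every length and all $\bm y,s,s'$, the probability
$p(\bm y,s'\mid\bm x,s)$ of output $\bm y$ and final state $s'$ is, as a function of
$\bm x$, a multiple of the indicator of an affine subspace.
\item[(A2)] Under independent uniform inputs, the state chain is irreducible and
aperiodic.
\end{itemize}
Assumption~(A1) holds for erasures driven by a hidden Markov chain, for a linear
convolutional precoder followed by erasures, and for the DEC.

The receiver is told the first and last states. Let $L^{(N)}$ be the direction of the
resulting affine subspace, so that $K=\dim(\mathcal C\cap L^{(N)})$. If the law of
$L^{(N)}$ does not depend on the input, the random coset can be dropped. Let $P_B$ be
the law of $L^{(B)}$, and let $\tilde L$ be the direct sum of $N/B$ independent copies
of $L^{(B)}$.

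\begin{lemma}\label{lem:block}
Under\/ \textup{(A1)} and\/ \textup{(A2)}, there is a constant $C$ with the following
property. For large $B$ and all multiples $N$ of $B$, the spaces $L^{(N)}$ and
$\tilde L$ contain random subspaces of codimension at most $CN/B$ whose laws are within
a factor $2^{CN/B}$ of each other.
\end{lemma}
\begin{proof}
Summing over the state at an intermediate time gives an identity
$1_A=\sum_{j=1}^kc_j1_{A_j}$ with $k\le|\mathcal S|$ and $c_j>0$. Here $A$ is the affine
space of the whole interval, and $A_j\subseteq A$ is the product of the affine spaces
of the two parts for the $j$th possible state. Let $d_j$ be its codimension in $A$.

The identity is a linear system for $(c_j)$ with coefficients in $\{0,1\}$. After
repeated equations are discarded, there are finitely many such systems. We may thus
replace $(c_j)$ by one of finitely many fixed positive vectors. Averaging over $A$
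gives $\sum_jc_j2^{-d_j}=1$. The solutions $(d_j)$ form an antichain in $\mathbb N^k$,
which is finite by Dickson's lemma. Hence revealing one state splits the subspace at a
bounded cost in dimension.

By~(A2), there are $g$ and $c>0$ such that all $g$-step transition probabilities are at
least $c$. In both models, reveal the states at the block boundaries and $g$ steps
after them, and set the first $g$ coordinates of each block to zero. This costs $O(1)$
dimensions per block. What remains of a block is determined by its last $B-g$ outputs
and their end states. Given the earlier blocks, its law in either model is a mixture of
the same $|\mathcal S|$ laws, with weights in $[c,1]$.
\end{proof}

For a nonzero finite measure $\nu$ and a probability measure $\mu$, put
\[
\Pi(\nu):=\lim_{N\to\infty}\frac1N\log\E[\Zv(L^{(N)},\nu)],\qquad
\mathcal P_n(\mu):=\Pi(\nu_r)+\frac lr\log\Zf r(\mu).
\]
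By Lemma~\ref{lem:block}, the upper and lower limits are both within $O((1+|n|)/B)$ of
the $B$th term, uniformly in $\nu$. So $\Pi$ exists and $\mathcal P_n$ is continuous.
We can now state the main theorem.

\begin{theorem}\label{thm:main}
Consider the $(l,r)$-regular coset ensemble, $2\le l<r$, on a Markov channel
satisfying\/ \textup{(A1)} and\/ \textup{(A2)}.
\begin{itemize}
\item[\textup{(i)}] For every real $n$, the limit
$\phi(n):=\lim_NN^{-1}\log\E[2^{nK}]$ exists, and
\[
\phi(n)=\max_{\mu\ \mathrm{RS}}\mathcal P_n(\mu)\quad(n\ge0),\qquad
\phi(n)=\min_\mu\mathcal P_n(\mu)\quad(n\le0).
\]
\item[\textup{(ii)}] $K/N$ satisfies the LDP with speed $N$ and rate function
\[
I(\lambda)=\lim_{\delta\downarrow0}\liminf_{B\to\infty}
\inf_{|\lambda'-\lambda|<\delta}I_B(\lambda'),
\]
where $I_B$ is given by~\eqref{eq:IB}.
\item[\textup{(iii)}] For $\lambda\le\phi'(0-)$, that is, up to the smallest zero of
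$I$,
\[
I(\lambda)=\sup_{n\le0}\ \max_\mu\ \{n\lambda-\mathcal P_n(\mu)\}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
Let $\tilde K$ and $\phi_B$ be the analogues of $K$ and $\phi$ for $\tilde L$.
Theorem~\ref{thm:cell}, applied to cells of $r$ blocks and $Bl$ checks, gives $\phi_B$.
Passing to a subspace changes $K$ by at most the codimension. By
Lemma~\ref{lem:block}, the upper and lower limits in~(i) are therefore within
$O((1+|n|)/B)$ of $\phi_B(n)$. Letting $B\to\infty$ proves~(i).

For the same reason, when $B$ is large,
\[
2^{-CN/B}\Pr(|\tilde K/N-\lambda|<\delta/2)\le\Pr(|K/N-\lambda|<\delta)
\le2^{CN/B}\Pr(|\tilde K/N-\lambda|<2\delta).
\]
Apply Theorem~\ref{thm:block}, let $B\to\infty$, and then let $\delta\to0$. This
proves~(ii).

Varadhan's lemma gives $\phi(n)=\max_\lambda\{n\lambda-I(\lambda)\}$. This proves the
inequality ``$\ge$'' in~(iii), and identifies $\phi'(0-)$ as the smallest zero of $I$.
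For the converse we use an argument known for the Parisi formula~\cite{Pan}. The
function $\phi_B$ is convex. At each $n<0$ it is touched from above by the smooth
function obtained by fixing a minimizer $\mu$. It is therefore differentiable there,
and Varadhan's lemma yields
\[
I_B(\phi_B'(n))=n\phi_B'(n)-\phi_B(n).
\]
Let $\lambda$ be a subgradient of $\phi$ at $n<0$, and let $n_B$ minimize
$n'\mapsto\phi_B(n')-\lambda n'+(n'-n)^2$. Then $n_B\to n$ and
$\phi_B'(n_B)\to\lambda$. By~(ii), $I(\lambda)\le n\lambda-\phi(n)$. Lower
semicontinuity extends the result to the endpoints of the interval of these
subgradients. Below that interval, both sides of~(iii) are infinite.
\end{proof}

The average probability that block MAP decoding is correct equals $\E[2^{-K}]$. Its
exact growth rate is therefore $\min_\mu\mathcal P_{-1}(\mu)$.

\section{Calculation for the dicode erasure channel}
The state of the DEC($\epsilon$) is the previous input. The output is the integer
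$x_i-x_{i-1}$, erased with probability $\epsilon\in(0,1)$. Up to a bounded factor, the
partition function $Z$ of~\cite{MT} is $2^K\epsilon^k(1-\epsilon)^{N-k}$, where $k$ is
the number of erasures. For the coset ensemble, the growth rate of $\E[Z^n]$ is thus
$\log c+\phi(n)$, where $c:=\epsilon^{1+n}+(1-\epsilon)^{1+n}$ and $\phi$ is evaluated
at erasure probability $\epsilon^{1+n}/c$.

The erasures cut the input into independent segments, which have length $k$ with
probability $\epsilon(1-\epsilon)^{k-1}$. Such a segment is constant with probability
$2^{1-k}$, and then contributes a repetition code to $L^{(N)}$. Otherwise it is known
completely. The two end segments affect only bounded factors. Put
\[
b:=\frac{1-\epsilon}2,\qquad G_a(w):=\frac{\epsilon w}{1-aw}.
\]
By the renewal theorem, $\Pi(\nu)=-\log w$, where $w$ is the unique solution of
\begin{equation}\label{eq:ren}
G_{2b}\bigl(w\,\nu([0,1])^l\bigr)
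+\int_0^1G_b\bigl(w\,\nu((\tau,1])^l\bigr)\dd(2^{n\tau})=1
\end{equation}
with $0<2bw\,\nu([0,1])^l<1$. For an RS measure with $x:=\mu(\{1\})$ and
$y:=1-(1-x)^{r-1}$, the derivative of $\mathcal P_n$ at $n=0$ is
\[
\frac{\epsilon^2y^l}{1-by^l}-ly+\frac{l(r-1)}r\bigl(1-(1-x)^r\bigr).
\]
This agrees with the conditional entropy formula of~\cite{MT}.

The $(2,4)$ ensemble is the exceptional one among those plotted in~\cite{MT}, as its
entropy curve has no negative part. Its trivial fixed point becomes unstable at
$\epsilon=1/\sqrt3$.

\begin{theorem}\label{thm:dec}
Consider the $(2,4)$ coset ensemble on the DEC$(\epsilon)$ with
$1/\sqrt3<\epsilon\le3/5$. For every $n<0$, no minimizer of $\mathcal P_n$ has an atom
in $(0,1)$. For all sufficiently negative $n$, every minimizer gives positive mass to
$(0,1)$. For these $n$, every RS, frozen or finite-step RSB measure $\mu$ satisfies
$\mathcal P_n(\mu)>\phi(n)$.
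\end{theorem}
\begin{proof}
We combine a stability condition of de Almeida--Thouless type~\cite{AT} with a
concavity criterion like the one for spherical spin glasses~\cite{Tal06}.

Put $t:=-n\ln2$ and rescale the levels to $[0,t]$. Then
$\mathcal P_n=\Pi(\nu)-\frac32\log C$, where $\nu(\dd\tau):=e^\tau\dd(F^3)$ and
$C:=\int e^\tau\dd(F^4)$. This expression is unchanged when $F$ is multiplied by a
constant. Choose the constant so that $\Pi(\nu)=0$. Write
\[
u(\tau):=F(\tau)^3=\int_{[0,\tau]}e^{-\sigma}\nu(\dd\sigma),\qquad
g(\tau):=\nu((\tau,t]),\qquad m:=\nu([0,t]),
\]
and put $A(g):=G_{2b}(g^2)$ and $\Lambda(g):=G_b(g^2)$. By~\eqref{eq:ren}, a minimizer
corresponds to a positive measure $\nu$ with $2bm^2<1$ which maximizes
\[
C=e^tF(t)^4-\int_0^te^\tau F(\tau)^4\dd\tau
\quad\text{subject to}\quad
U:=A(m)-\int_0^te^{-\tau}\Lambda(g(\tau))\dd\tau=1 .
\]
Since $A(1)=1$, we have $m\ge1$. Both $C$ and $U$ increase at a positive rate when
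$\nu$ is scaled up. Choose $\kappa>0$ so that $\mathcal L:=\frac34C-\kappa U$ is
stationary under scaling. Since scaling restores the constraint, no perturbation
increases $\mathcal L$ to first order.

\emph{Stationarity.}
The derivative of $\mathcal L$ in the direction $\delta_\tau$ is the continuous function
\[
\Phi(\tau):=e^{-\tau}\Bigl[e^tF(t)-\int_\tau^te^\sigma F(\sigma)\dd\sigma\Bigr]
-\kappa\Bigl[A'(m)-\int_0^\tau e^{-\sigma}\Lambda'(g(\sigma))\dd\sigma\Bigr].
\]
We have $\Phi\le0$ and $\int\Phi\,\dd\nu=0$, so $\Phi$ vanishes on the support of
$\nu$. Moreover, $(e^\tau\Phi)'=e^\tau R$ almost everywhere, where
\[
R(\tau):=F(\tau)-\kappa\Bigl[A'(m)-\int_0^\tau e^{-\sigma}\Lambda'(g(\sigma))\dd\sigma
-e^{-\tau}\Lambda'(g(\tau))\Bigr].
\]
The function $R$ is constant on each gap of the support, so $\Phi$ vanishes on the
gaps. Above the support, $\Phi$ is constant and hence zero. Below the support we would
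have $R=-\kappa[A'(m)-\Lambda'(m)]<0$ and hence $\Phi>0$, so the support contains 0.
Thus $\Phi\equiv0$. As $R$ is right-continuous and $R(t)=\Phi(t)$, also $R\equiv0$.
That is,
\begin{equation}\label{eq:fp}
F(0)=\kappa[A'(m)-\Lambda'(g(0))]>0,\qquad
e^\tau\dd F=-\kappa\,\dd\Lambda'(g)\quad\text{on }(0,t].
\end{equation}

\emph{A bound on $g$.}
We have $e^\tau\dd u=-\dd g$ and $u\le m-g$. By concavity of the cube root,
$e^\tau\dd F\ge\dd(m-g)^{1/3}$ on $(0,t]$, including at atoms. Integrating and
using~\eqref{eq:fp} gives $\kappa\Lambda'(g(0))\ge m^{1/3}-F(0)$. Put $z:=g(0)/m$ and
$\zeta:=(1-z)^{1/3}=F(0)/m^{1/3}$. Since $bm^2\ge1/5$,
\[
1-\zeta\le\frac{\Lambda'(g(0))}{A'(m)}
=z\Bigl(\frac{1-2bm^2}{1-bm^2z^2}\Bigr)^2\le\frac{9z}{(5-z^2)^2}.
\]
Now $1-\zeta=z/(1+\zeta+\zeta^2)$, and the binomial series give
$1+\zeta+\zeta^2\le3-z-\frac29z^2-\frac19z^3$. Hence
\[
z^4+(z^3-8z^2+9z-2)\le0 .
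\]
The cubic is concave on $[0.3,1]$ and nonnegative at both ends. So $z<0.3$, and
$v:=bg(\tau)^2<1/20$ for all $\tau$.

\emph{Stability.}
If $\nu$ has an atom at $\tau<t$, move a part $w$ of its mass to $\tau+\eta$. The term
of $\mathcal L$ linear in the change of $\nu$ vanishes, because $\Phi\equiv0$. On
$[\tau,\tau+\eta)$, the functions $g$ and $u$ change by $w$ and $-e^{-\tau}w$.
Elsewhere they change by $O(\eta)$. The derivative of $\mathcal L$ in $\eta$ at $0$ is
therefore
\[
\tfrac12w^2e^{-\tau}\bigl[\kappa\Lambda''(g(\tau))-\tfrac13u(\tau)^{-2/3}\bigr]+O(w^3).
\]
Letting $w\to0$ shows that the point $(g,u)=(g(\tau),u(\tau))$ satisfies
\begin{equation}\label{eq:at}
u\le\chi(g):=(3\kappa\Lambda''(g))^{-3/2}.
\end{equation}
If $\tau>0$, moving mass to the left gives~\eqref{eq:at} also at $(g(\tau-),u(\tau-))$.

\emph{No interior atom.}
We have $\Lambda''(g)=2\epsilon(1+3v)/(1-v)^3$. Put
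\[
a(v):=-\frac{\dd\ln\chi}{\dd v}=\frac{9(1+v)}{(1-v)(1+3v)},
\quad\text{so that}\quad
\chi''(g)=2ba\chi\,\bigl[2v(a-a'/a)-1\bigr].
\]
For $v<1/20$ we have $a\le9$ and $-a'/a\le1$. Hence $\chi$ is strictly concave on
$[0,g(0)]$.

Suppose that $\nu$ has an atom at $\tau\in(0,t)$. Then~\eqref{eq:at} holds strictly in
the interior of the segment joining $(g(\tau-),u(\tau-))$ to $(g(\tau),u(\tau))$.
Integrating along this segment gives
\[
e^\tau[F(\tau)-F(\tau-)]=\int_{g(\tau)}^{g(\tau-)}\frac{\dd g}{3u^{2/3}}
>\kappa[\Lambda'(g(\tau-))-\Lambda'(g(\tau))],
\]
which contradicts~\eqref{eq:fp}.

\emph{Positive interior mass.}
Suppose that $\nu=u\delta_0+g\delta_t$ is optimal for arbitrarily large $t$. Then
$u=(1-z)m\ge0.7$. If $g>0$, then~\eqref{eq:fp} gives
$3\kappa\Lambda'(g)\ge g(u+e^{-t}g)^{-2/3}$. Combining this with~\eqref{eq:at} at the
atom $0$, we get
\[
1+4bg^2\le\frac{g\Lambda''(g)}{\Lambda'(g)}\le(1+e^{-t}g/u)^{2/3}\le1+e^{-t}g .
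\]
So $g\le e^{-t}/(4b)$ in all cases. As $t\to\infty$, we obtain $g\to0$, $m\to1$,
$u\to1$ and $\kappa\to1/A'(1)=\epsilon/2$. In the limit,~\eqref{eq:at} reads
$3\epsilon^2\le1$, contrary to the hypothesis.
\end{proof}

Two cases of the setting of~\cite{MT} remain outside these results. One is channels
which are not of erasure type, such as the trapdoor channel. The other is the ensemble
without a random coset on channels, such as the DEC, for which the law of $L^{(N)}$
depends on the input.

{\footnotesize
\begin{thebibliography}{99}
\bibitem{MT} R.~Mori and T.~Tanaka, ``Statistical mechanical analysis of low-density
parity-check codes on general Markov channel,'' arXiv preprint, Oct.\ 2011.
\bibitem{Mori} R.~Mori, ``Connection between annealed free energy and belief
propagation on random factor graph ensembles,'' arXiv:1102.3132, 2011.
\bibitem{PS} H.~D. Pfister and P.~H. Siegel, ``Joint iterative decoding of LDPC codes
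for channels with memory and erasure noise,'' \emph{IEEE J. Sel. Areas Commun.},
vol.~26, 2008.
\bibitem{MR} T.~Mora and O.~Rivoire, ``Statistical mechanics of error exponents for
error-correcting codes,'' \emph{Phys. Rev. E}, vol.~74, 056110, 2006.
\bibitem{PR} G.~Parisi and T.~Rizzo, ``Large deviations of the free-energy in diluted
mean-field spin-glass,'' arXiv:0910.4553, 2009.
\bibitem{Tal07} M.~Talagrand, ``Large deviations, Guerra's and A.S.S. schemes, and the
Parisi hypothesis,'' \emph{J. Stat. Phys.}, vol.~126, 2007.
\bibitem{MMU} C.~M\'easson, A.~Montanari, and R.~Urbanke, ``Maxwell construction: The
hidden bridge between iterative and maximum a posteriori decoding,'' \emph{IEEE Trans.
Inf. Theory}, vol.~54, 2008.
\bibitem{rank} A.~Coja-Oghlan, A.~A. Erg\"ur, P.~Gao, S.~Hetterich, and M.~Rolvien,
``The rank of sparse random matrices,'' \emph{Random Struct. Algorithms}, vol.~62, 2023.
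\bibitem{OpenAI} OpenAI, ``The M\'ezard--Parisi formula for diluted spin glasses,''
preprint, github.com/openai/math, 2026.
\bibitem{Guerra} F.~Guerra, ``Broken replica symmetry bounds in the mean field spin
glass model,'' \emph{Commun. Math. Phys.}, vol.~233, 2003.
\bibitem{FLT} S.~Franz, M.~Leone, and F.~L. Toninelli, ``Replica bounds for diluted
non-Poissonian spin systems,'' \emph{J. Phys. A}, vol.~36, 2003.
\bibitem{Mon05} A.~Montanari, ``Tight bounds for LDPC and LDGM codes under MAP
decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.
\bibitem{ASS} M.~Aizenman, R.~Sims, and S.~L. Starr, ``Extended variational principle
for the Sherrington--Kirkpatrick spin-glass model,'' \emph{Phys. Rev. B}, vol.~68, 2003.
\bibitem{Mon08} A.~Montanari, ``Estimating random variables from random sparse
observations,'' \emph{Eur. Trans. Telecommun.}, vol.~19, 2008.
\bibitem{Rado} R.~Rado, ``A theorem on independence relations,'' \emph{Quart. J.
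Math.}, vol.~13, 1942.
\bibitem{DM} A.~L. Dulmage and N.~S. Mendelsohn, ``Coverings of bipartite graphs,''
\emph{Canad. J. Math.}, vol.~10, 1958.
\bibitem{KMM} A.~Kav\v{c}i\'c, X.~Ma, and M.~Mitzenmacher, ``Binary intersymbol
interference channels: Gallager codes, density evolution, and code performance
bounds,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, 2003.
\bibitem{Mon01} A.~Montanari, ``The glassy phase of Gallager codes,'' \emph{Eur. Phys.
J. B}, vol.~23, 2001.
\bibitem{Di} C.~Di, D.~Proietti, I.~E. Telatar, T.~J. Richardson, and R.~L. Urbanke,
``Finite-length analysis of low-density parity-check codes on the binary erasure
channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, 2002.
\bibitem{DZ} A.~Dembo and O.~Zeitouni, \emph{Large Deviations Techniques and
Applications}, 2nd~ed. Springer, 1998.
\bibitem{Pan} D.~Panchenko, ``On differentiability of the Parisi formula,''
\emph{Electron. Commun. Probab.}, vol.~13, 2008.
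\bibitem{AT} J.~R.~L. de~Almeida and D.~J. Thouless, ``Stability of the
Sherrington--Kirkpatrick solution of a spin glass model,'' \emph{J. Phys. A}, vol.~11,
1978.
\bibitem{Tal06} M.~Talagrand, ``Free energy of the spherical mean field model,''
\emph{Probab. Theory Related Fields}, vol.~134, 2006.
\end{thebibliography}
}
\end{document}
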